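# A Recovery Theorem for Hawkes Processes with Unknown Links via Linear Least Squares Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares gives a closed-form estimator of the triggering kernels of a linear Hawkes process. The estimator is also applied to networks with inhibition, which are typically non-linear, and it has been unclear what it then estimates. We answer this question for large networks with many weak signed connections and unknown link functions. The fit contains a spurious self-interaction in each coordinate, and every incoming kernel is distorted by that same self-interaction. One scalar deconvolution per coordinate therefore recovers the true kernels, up to a gain that cannot be identified. For $U$ coordinates observed over a time $T$, the mean squared error per coordinate is $O((U\log^3T/T)^{2/3}+\varepsilon^2)$, where $\varepsilon$ measures the influence of individual connections. For Gaussian weights on any directed graph of degree at most $K$, we obtain $\varepsilon^2=O(\log U/K)$. On dense networks the rate is minimax optimal up to logarithms for $T\le U^{5/2}$, even among estimators that know the links.

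## 1 Introduction

Multivariate Hawkes processes describe how events in a network excite or inhibit later events, and a basic statistical task is to recover their triggering kernels. Kim & Iwata (2025) showed that, for the identity link, the penalized least squares estimator in a reproducing kernel Hilbert space (RKHS) has a closed form with unit dual coefficients. They name linearity as a limitation. Yet one of their two experiments uses data from a non-linear process, and the estimator performs well there. This raises the question of whether a linear fit can identify a non-linear network.

In regression with Gaussian covariates, least squares recovers the coefficients up to a scalar, whatever the link (Bussgang, 1952; Brillinger, 1982). In a Hawkes process the covariates are not Gaussian, and they are themselves outputs of the unknown non-linearity. We show that the analogue of this classical result fails, and we find its replacement. If the true kernels $g_{ij}$ have no self-interaction, the fitted kernels satisfy

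$$\hat g_{ii}\approx q_i,\qquad \hat g_{ij}\approx a_i\,(g_{ij}-q_i*g_{ij})\quad(j\ne i).$$

Here $a_i$ is the mean slope of the $i$-th link, and $q_i$ is a function that remains of order one as the network grows. Since the fit itself estimates $q_i$, the distortion can be removed without estimating any link.

We prove this with a finite-sample bound for a single trajectory, together with a minimax lower bound. The result covers balanced networks, in which each coordinate has $K$ signed inputs of size $K^{-1/2}$. Input fluctuations then stay of order one, so the links cannot be replaced by their tangents.

## 2 Proposed Method

### 2.1 Preliminary: Non-linear Hawkes Processes

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the $L^2$ norm of a scalar or vector function. Let $N=(N_1,\dots,N_U)$ be a stationary point process with intensities

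$$\lambda_i(t)=\varphi_i(\eta_i(t)),\qquad \eta_i(t)=\mu_i+X_t(g_i),\qquad X_t(f)=\sum_j\int_{s<t}f_j(t-s)\,dN_j(s).\tag{1}$$

Here $g_i$ is the $i$-th row of a real matrix function $g$ that vanishes outside $(0,A]$, and $g_{ii}=0$.

**Assumption 1 (links).** Each $\varphi_i$ is $C^3$, with $0<\lambda_-\le\varphi_i\le\lambda_+$ and $|\varphi_i^{(k)}|\le L_k$ for $k=1,2,3$.

**Assumption 2 (kernels).** In operator norm, $g$ is $L_0$-Lipschitz on $(0,\infty)$, and $\|g(u)\|_{\rm op}\le G(u)\le G_0\mathbf 1_{(0,A]}(u)$. With $b=L_1G+L_2G^2/2$ and $B=\lambda_-^{-1}\int b^2$, we have $e^{B/2}\int b\le\theta<1$.

A *chain* of length $n$ is a product $P=g(u_1)D_1g(u_2)\cdots D_{n-1}g(u_n)$, where the $D_l$ are diagonal with entries in $[-1,1]$. Its weight is $w(P)=\prod_lG(u_l)$. For any matrix $P$, let $\operatorname{off}P$ be its off-diagonal part, and put $[\![P]\!]^2=U^{-1}\sum_i\max_jP_{ij}^2$.

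**Assumption 3 (weak individual influence).** We have $|g_{ij}|\le\varepsilon$. For all chains $P,P'$ of lengths $n,n'$, and every diagonal $D$ with entries in $[-1,1]$,

$$[\![P]\!]+[\![P^\top]\!]\le\varepsilon n^3w(P),\qquad [\![\operatorname{off}(PDP'^\top)]\!]\le\varepsilon(n+n')^3w(P)w(P').$$

The first inequality limits the influence of one coordinate on another through relays. The second limits shared input. Neither involves the links, and Section 4 verifies both for random weights.

Constants $c,C>0$, with or without subscripts, depend only on $A,\lambda_\pm,L_0,\dots,L_3,G_0,\theta$ unless stated otherwise. In particular, they do not depend on $U$, $T$, $\mu$ or $\varepsilon$.

The stationary process exists and is unique. Indeed, it is a thinning of a marked Poisson process of total rate $U\lambda_+$, and it forgets its past whenever that process has a gap longer than $A$.

### 2.2 A Recovery Theorem for Unknown Links

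Let $\mathcal H$ be the RKHS of the Laplace kernel $e^{-|u-v|}$ on $[0,W]$, so that $2\|f\|_{\mathcal H}^2=\|f\|^2+\|f'\|^2+f(0)^2+f(W)^2$. Its elements are extended by zero. We observe $N$ on $[-W,T]$ and compute

$$(\hat\mu_i,\hat g_i)=\operatorname*{arg\,min}_{m\in\mathbb R,\ f\in\mathcal H^U}\ \int_0^T(m+X_t(f))^2dt-2\int_0^T(m+X_t(f))\,dN_i(t)+\frac1\gamma\|f\|_{\mathcal H}^2.\tag{2}$$

This is the estimator of Kim & Iwata (2025), with the events in $[-W,0)$ included as regressors. We correct it by setting $\tilde g_{ii}=0$ and solving the Volterra equations

$$\tilde g_{ij}(u)=\hat g_{ij}(u)+\int_0^u\hat g_{ii}(u-v)\,\tilde g_{ij}(v)\,dv,\qquad 0\le u\le A,\quad j\neq i,\tag{3}$$

with $\tilde g=0$ beyond $A$.

To describe what (2) estimates, put $\bar X_t=X_t-\mathbb EX_t$ and

$$\nu_i=\mathbb E\lambda_i(0),\qquad a_i=\mathbb E\varphi_i'(\eta_i(0)),\qquad \zeta_i(t)=\lambda_i(t)-\nu_i-a_i\bar X_t(g_i).$$

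Let $r_i$ be the autocovariance function of $\zeta_i$, and let $q_i\in L^2(0,\infty)$ solve

$$(\mathcal K_iq_i)(u):=\nu_iq_i(u)+\int_0^\infty r_i(u-v)q_i(v)\,dv=r_i(u),\qquad u>0.\tag{4}$$

Define

$$g^*_{ii}=q_i,\qquad g^*_{ij}=a_i(g_{ij}-q_i*g_{ij})\quad(j\ne i).\tag{5}$$

The scale of $g_i$ can be absorbed into an unknown link, whereas $a_ig_i$ is unchanged by this operation. We therefore use the loss

$$\Delta^2(\tilde g)=\frac1U\sum_i\min\{1,\|\tilde g_i-a_ig_i\|^2\}.$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $c_1,C_1,C$ with the following property. Let $T\ge3$ and*

$$\tau=(U\log^3T/T)^{2/3}\le c_1,\qquad W=C_1\log T,\qquad\gamma=1/(\tau T).$$

*Then there is an event $\Omega$ of probability at least $1-2/T$ such that*

$$\mathbb E\Big[\mathbf 1_\Omega\,\frac1U\sum_i\|\hat g_i-g_i^*\|^2\Big]\le C(\tau+\varepsilon^2).\tag{6}$$

*Moreover, the corrected estimator satisfies*

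$$\mathbb E\,\Delta^2(\tilde g)\le C(\tau+\varepsilon^2).\tag{7}$$

The proof uses three propositions, proved in Appendices A–C. The first collects auxiliary variance estimates. Call a functional $F$ *local* if it depends on the events in a bounded interval and is bounded by a polynomial in their number. Let $D_{j,s}F$ be its change when an event of type $j$ is added at time $s$, and put $\|\nabla F\|^2=\sum_j\int(D_{j,s}F)^2ds$.

**Proposition 2.** *Under Assumptions 1–2:*

1. *Every local $F$ satisfies $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$. This also holds conditionally on any history, with the gradient restricted to later times.*
2. *For $f\in L^1\cap L^2(0,\infty)$, we have $c\|f\|^2\le\operatorname{Var}X_0(f)\le C\|f\|^2$.*
3. *Across a time gap $t$, the maximal correlation is at most $Ce^{-ct}$ and the $\beta$-mixing coefficient is at most $CUe^{-ct}$.*

The second is the main step. Let $dM=dN-\lambda\,dt$, and define the residual process

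$$dY_i=dN_i-\nu_i\,dt-a_i\bar X_t(g_i)\,dt=dM_i+\zeta_i\,dt.$$

Each $Y_i$ is correlated in time, but different coordinates are nearly uncorrelated.

**Proposition 3.** *Under Assumptions 1–3, the covariance density of $dY(t)$ with $dY(t-u)$ is*

$$\operatorname{diag}\big(\nu_i\delta(u)+r_i(u)\big)+R(u),\qquad \|R(u)\|_F\le C\varepsilon\sqrt U\,e^{-c|u|}.$$

*For $u>0$, this is also the covariance density of $\zeta(t)$ with $dY(t-u)$.*

**Proposition 4.** *Under Assumptions 1–2, $|r_i(u)|+|r_i'(u)|\le Ce^{-c|u|}$ almost everywhere. Equation (4) has a unique solution, and $\|e^{cu}q_i\|+\|q_i'\|\le C$.*

**Proof of Theorem 1.** Taking $c_1$ small makes $T$ large and ensures $U\le T$.

*Step 1: approximate normal equations.* Multiply $q_i$ by a 1-Lipschitz cutoff that equals one on $[0,W-A-1]$ and zero beyond $W-A$. Call the result $q_i^\circ$, and define $g_i^\circ$ from it by (5). By Proposition 4, for $C_1$ large,

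$$\|g_i^\circ\|_{\mathcal H}\le C,\qquad\|q_i-q_i^\circ\|+\|g_i^*-g_i^\circ\|\le C/T.$$

The definitions give

$$\rho_i(t):=\lambda_i(t)-\nu_i-\bar X_t(g_i^\circ)=\zeta_i(t)-\int_{s<t}q_i^\circ(t-s)\,dY_i(s).$$

Given $f\in\mathcal H^U$, solve $\tilde f-(g^\top\operatorname{diag}a)*\tilde f=f$ on $(0,\infty)$. Since $L_1\int G\le\theta$, the Neumann series converges in $L^1\cap L^2$, and $\|\tilde f\|\le C\|f\|$. Then $\bar X_0(f)=\int_{s<0}\tilde f(-s)^\top dY(s)$. Proposition 3 and (4) yield

$$\operatorname{Cov}(\rho_i(0),X_0(f))=\int_0^\infty\tilde f_i\,\mathcal K_i(q_i-q_i^\circ)\,du+\int_0^\infty(R_i-q_i^\circ*R_i)\tilde f\,du,$$

where $R_i$ is the $i$-th row of $R$. Hence

$$|\operatorname{Cov}(\rho_i(0),X_0(f))|\le\delta_i\|f\|,\qquad \frac1U\sum_i\delta_i^2\le C(\varepsilon^2+T^{-2}).\tag{8}$$

*Step 2: moments of the features.* Give $v=(m,f)\in\mathbb R\times\mathcal H^U$ the Hilbert norm

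$$\|v\|_*^2=m^2+\operatorname{Var}X_0(f)+\tau\|f\|_{\mathcal H}^2.$$

Proposition 2 and the inequality $\sup|f|^2\le\|f\|^2/W+2\|f\|\|f'\|$ give $\|f\|\le C\|v\|_*$ and $\sup|f|^2\le C\tau^{-1/2}\|v\|_*^2$.

Define $\xi_t$ by $\langle\xi_t,v\rangle_*=m+\bar X_t(f)$, and set $d=UW/\sqrt\tau=C_1\tau T/\log^2T$. Adding the event $(j,t-u)$ changes $\xi_t$ by the representer $k_{j,u}$ of $v\mapsto f_j(u)$. These representers satisfy

$$\|k_{j,u}\|_*^2\le C\tau^{-1/2},\qquad\sum_j\int_0^W\langle k_{j,u},v\rangle_*^2\,du\le C\|v\|_*^2.$$

Apply Proposition 2 to the coordinates of $\xi_t$, to $\|\xi_t\|_*^2$, and to $\langle\xi_t,v\rangle_*^2$ with $\|v\|_*=1$. This gives

$$\mathbb E\|\xi_t\|_*^2\le Cd,\qquad\operatorname{Var}\|\xi_t\|_*^2\le Cd\tau^{-1/2},\qquad\operatorname{Var}\langle\xi_t,v\rangle_*^2\le C\tau^{-1/2}.$$

The same argument for $\bar X_t(g_i^\circ)^2$ gives $\mathbb E\rho_i^4\le C$. The operator $\mathcal V=\mathbb E[\|\xi_t\|_*^2\,\xi_t\otimes\xi_t]$ thus satisfies

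$$\operatorname{tr}\mathcal V\le Cd^2,\qquad1\le\|\mathcal V\|_{\rm op}\le C(d+\sqrt{d/\tau}),$$

where the lower bound follows by testing on $(1,0)$.

*Step 3: the empirical quadratic form.* Let

$$\hat Q(v,v)=\frac1T\int_0^T\langle\xi_t,v\rangle_*^2\,dt+\tau\|f\|_{\mathcal H}^2.$$

Take $n=\lfloor T/(C\log T)\rfloor$ with $C$ large, and $\ell=T/n$. For each offset $t\in[0,\ell]$, Proposition 2 shows that $(\xi_{t+k\ell})_{0\le k<n}$ is within total variation distance $1/(2T)$ of an independent sample.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). For independent centered self-adjoint matrices $Z_k\preceq I$ with $\sum_k\mathbb EZ_k^2\preceq V$, and $x\ge\|V\|_{\rm op}^{1/2}+1/3$, it states

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kZ_k\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{x^2/2}{\|V\|_{\rm op}+x/3}\Big).$$

Apply it to independent copies of $\mathbb E[\xi\otimes\xi]-\xi\otimes\xi$, with $V=n\mathcal V$ and $x=n/2$, on increasing finite-dimensional subspaces containing $(1,0)$. Since $n/\|\mathcal V\|_{\rm op}\ge c\min(\tau^{-1}\log T,\sqrt T)$, the bound is at most $1/(2T)$ for small $c_1$. So for each offset, with probability at least $1-1/T$,

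$$\frac1n\sum_{k<n}\langle\xi_{t+k\ell},v\rangle_*^2+\tau\|f\|_{\mathcal H}^2\ge\tfrac12\|v\|_*^2\quad\text{for all }v.$$

By Markov's inequality, this holds for at least half of the offsets on an event $\Omega$ of probability at least $1-2/T$. Averaging over offsets gives $\hat Q(v,v)\ge\|v\|_*^2/4$ on $\Omega$.

*Step 4: the estimation error.* Write the fitted intensity as $\langle\xi_t,\hat v_i\rangle_*$, and put $v_i^\circ=(\nu_i,g_i^\circ)$. The first-order condition for (2) is

$$\hat Q(\hat v_i-v_i^\circ,v)=\langle S_i,v\rangle_*-\tau\langle g_i^\circ,f\rangle_{\mathcal H},\qquad S_i=\frac1T\int_0^T\xi_t\,(dM_i+\rho_i\,dt).$$

On $\Omega$ it follows that $\|\hat g_i-g_i^\circ\|\le C(\|S_i\|_*+\sqrt\tau)$.

The martingale part of $S_i$ has second moment at most $Cd/T$. The other part has mean of norm at most $C\delta_i$, by (8) and $\mathbb E\rho_i=0$. Its integrand depends on a window of length $W$, so the maximal correlation bound limits its variance to

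$$\frac{CW}T\,\mathbb E[\rho_i^2\|\xi\|_*^2]\le \frac{CWd}T\le C\tau.$$

Averaging over $i$ proves (6).

*Step 5: deconvolution.* Since $a_ig_{ij}=g^*_{ij}+q_i*(a_ig_{ij})$, the error $y_j=\tilde g_{ij}-a_ig_{ij}$ satisfies, on $[0,A]$ and for $j\ne i$,

$$y_j=(\hat g_{ij}-g^*_{ij})+(\hat g_{ii}-q_i)*(a_ig_{ij})+\hat g_{ii}*y_j.$$

If $\|\hat g_i-g_i^*\|\le1$, then $\|\hat g_{ii}\|\le C$. Convolution with $\hat g_{ii}$ is then a $\frac12$-contraction for the norm $\|e^{-C'u}y\|_{L^2(0,A)}$, with $C'$ a large constant. Thus in all cases

$$\min(1,\|y\|^2)\le C\|\hat g_i-g_i^*\|^2.$$

Now (7) follows from (6) and $2/T\le C\tau$. ∎

### 2.3 Sample Complexity Analysis

Theorem 1 requires an observation time only slightly larger than $U$. Proposition 5 shows that its dependence on $U/T$ cannot be improved beyond logarithms. The proof is in Appendix D.

**Proposition 5.** *Let $\mu=0$, and let all links equal a known $\varphi$ satisfying Assumption 1 and $\varphi'>0$. Let $\mathcal C$ be the class of kernels satisfying Assumptions 2–3 with fixed positive constants and $\varepsilon^2=C_2\log U/U$, where $C_2$ is large. For large even $U$ and $U\le T\le U^3$, every estimator $\check g$ based on $[-T,T]$ satisfies*

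$$\sup_{g\in\mathcal C}\mathbb E\,\Delta^2(\check g)\ge c\,(U/T)^{2/3},$$

*where $c$ may depend on $\varphi$.*

For $CU\log^3T\le T\le U^{5/2}$, the bound (7) on this class is $O((U/T)^{2/3}\log^2T)$. In that range, knowing the link and using the likelihood can improve the worst-case risk by at most a factor of order $\log^2T$.

## 3 Related Work

Least squares for Hawkes processes was analyzed by Reynaud-Bouret & Schbath (2010) and Hansen et al. (2015). Its population version is the Wiener–Hopf system of Bacry & Muzy (2016). These results identify the true kernels when the linear model is correct.

For non-linear processes, Sulem et al. (2024), Cai et al. (2024) and Bonnet & Sangnier (2024) work with links that are known, or known up to a parameter. Wang et al. (2016) fit a monotone link iteratively, with a prescribed kernel shape. The high-dimensional theory of Chen et al. (2017), following Brémaud & Massoulié (1996), requires the matrix $L_1\int|g_{ij}|$ to be subcritical. That condition excludes balanced networks of large degree.

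Robustness of least squares to the link goes back to Bussgang (1952), Brillinger (1982) and Li & Duan (1989). The closest network result is that of Mézard & Sakellariou (2011). Their mean-field calculation shows that one-step regression recovers the couplings of an asymmetric kinetic Ising model up to row gains. No filter $q_i$ appears in that model.

The idea that a non-linear network has the covariance of a linear one with independent colored noise comes from theoretical neuroscience (Lindner et al., 2005; Trousdale et al., 2012). Clark (2026) derives it for rate networks. Wakhloo & Mizera (2026) use a diagrammatic expansion to relate connectivity to correlations in spiking networks. Proposition 3 is a quantitative form of this idea for Hawkes processes with deterministic kernels. To our knowledge, Theorem 1 is the first finite-sample guarantee for recovering nonparametric kernels of a recurrent balanced network with unknown links.

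Among our tools, Poincaré inequalities for point processes were derived from martingale representations by Flint et al. (2019), and operator-norm conditions appear for Ising models in Eldan et al. (2022). Applying a Poincaré inequality to derivatives, as we do in Appendix B, follows an idea of Chatterjee (2009).

## 4 Examples

### 4.1 Balanced Scenario

Fix any loopless directed graph with in-degrees and out-degrees at most $K$. Let $J^{(1)},\dots,J^{(p)}$, with $p\le U$, be independent matrices having independent $\mathcal N(0,1/K)$ entries on its edges and zeros elsewhere. For deterministic functions $w_k$ supported in $(0,A]$, put

$$g(u)=\sum_{k=1}^pw_k(u)J^{(k)},\qquad G(u)=3\sum_k|w_k(u)|\le G_0.$$

**Proposition 6.** *If $K\ge C\log U$, then with probability at least $1-C/U$, all $\|J^{(k)}\|_{\rm op}\le3$ and Assumption 3 holds with $\varepsilon=C\sqrt{\log U/K}$.*

The proof is in Appendix E. Assumption 2 then becomes a condition on the shapes $w_k$ that involves neither $U$ nor $K$. The error in (7) tends to zero whenever $K/\log U\to\infty$ and $T/(U\log^3T)\to\infty$. By comparison, for one fixed shape and a $K$-regular graph, the matrix $\int|g_{ij}|$ has spectral radius of order $\sqrt K$.

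### 4.2 Sigmoid Scenario

For links such as a logistic function plus a positive constant, the recovered signal $a_ig_i$ is of order one, and so is the error of the uncorrected fit. The proof is in Appendix F.

**Proposition 7.** *In addition to Assumptions 1–3, let all links equal a real-analytic $\varphi$ with $\varphi'>0$. Suppose $|\mu_i|\le1/c_0$ and $\|g_i\|\ge c_0$ for all $i$, where $c_0>0$ is arbitrary. There is $c>0$, depending also on $\varphi$ and $c_0$, such that if $\varepsilon\le c$, at least half of the coordinates satisfy*

$$a_i\ge c,\qquad\|g^*_{ii}\|\ge c,\qquad\inf_{\alpha\in\mathbb R}\sum_{j\ne i}\|g^*_{ij}-\alpha g_{ij}\|^2\ge c.$$

Thus deleting the diagonal and rescaling the rows of $\hat g$ cannot replace the correction (3).

## 5 Conclusion

In large networks with weak individual connections, an unknown link changes the linear least squares fit by one gain and one filter per coordinate. The filter appears on the diagonal of the fit. Removing it gives an estimator that is nearly minimax optimal on dense networks for $T\le U^{5/2}$.

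*Limitations:* We assume smooth bounded links, a contraction condition, and no true self-interaction. The three-dimensional refractory experiment of Kim & Iwata (2025) motivates our question but lies outside these assumptions. The term $\varepsilon^2$ does not decrease with $T$, so we do not claim consistency for a fixed network. We analyze the exact Laplace-kernel estimator, without random features.

## References

- Bacry, E. & Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Trans. Inf. Theory*.
- Bandeira, A. & van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
- Bonnet, A. & Sangnier, M. (2024). Nonparametric estimation of Hawkes processes with RKHSs. arXiv:2411.00621.
- Brémaud, P. (1981). *Point Processes and Queues*. Springer.
- Brémaud, P. & Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.*
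- Brillinger, D. (1982). A generalized linear model with "Gaussian" regressor variables. *A Festschrift for Erich L. Lehmann*.
- Bussgang, J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report.
- Cai, B., Zhang, J. & Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *JASA*.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*.
- Chen, S., Shojaie, A., Shea-Brown, E. & Witten, D. (2017). The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928.
- Clark, D. (2026). Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
- Eldan, R., Koehler, F. & Zeitouni, O. (2022). A spectral condition for spectral gap. *Probab. Theory Relat. Fields*.
- Flint, I., Privault, N. & Torrisi, G. L. (2019). Functional inequalities for marked point processes. arXiv:1906.06456.
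- Hansen, N. R., Reynaud-Bouret, P. & Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*.
- Kim, H. & Iwata, T. (2025). A representer theorem for Hawkes processes via penalized least squares minimization. arXiv:2510.08916.
- Li, K.-C. & Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.*
- Lindner, B., Doiron, B. & Longtin, A. (2005). Theory of oscillatory firing induced by spatially correlated noise and delayed inhibitory feedback. *Phys. Rev. E*.
- Mézard, M. & Sakellariou, J. (2011). Exact mean field inference in asymmetric kinetic Ising systems. arXiv:1103.3433.
- Reynaud-Bouret, P. & Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.*
- Sulem, D., Rivoirard, V. & Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
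- Trousdale, J., Hu, Y., Shea-Brown, E. & Josić, K. (2012). Impact of network structure and cellular response on spike time correlations. *PLoS Comput. Biol.*
- Wakhloo, A. & Mizera, S. (2026). Connectivity from activity in spiking neural networks. arXiv:2611.21592.
- Wang, Y., Xie, B., Du, N. & Song, L. (2016). Isotonic Hawkes processes. *ICML*.

## A Proof of Proposition 2

Let $\mathbb E_s$ denote expectation given the history up to $s$, defined for every history by running (1) forward. Write $\nabla_rF$ for the row vector $(D_{j,r}F)_j$. At an event $(j,t)$, the martingale $\mathbb E_tF$ jumps by $D_{j,t}\mathbb E_tF$, evaluated at the history before $t$. Martingale representation (Brémaud, 1981) therefore gives

$$F=\mathbb E_sF+\int_s^\infty H(t)\,dM(t),\qquad H(t)=\nabla_t\mathbb E_tF.$$

The gap construction in Section 2.1 allows $s=-\infty$, with $\mathbb E_{-\infty}=\mathbb E$.

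Suppose $|\psi_k'|\le l_1$ and $|\psi_k''|\le l_2$. The matrix $[D_{j,r}\psi_k(\eta_k(t))]_{kj}$ equals $\operatorname{diag}(\psi_k'(\eta_k(t)))\,g(t-r)$ plus a remainder with entries at most $l_2g_{kj}(t-r)^2/2$ in absolute value. The absolute row and column sums of the remainder are at most $l_2G(t-r)^2/2$. By Schur's test,

$$\big\|[D_{j,r}\psi_k(\eta_k(t))]_{kj}\big\|_{\rm op}\le l_1G(t-r)+l_2G(t-r)^2/2.\tag{A1}$$

In particular, $V(t,r)=[D_{j,r}\lambda_k(t)]_{kj}$ has norm at most $b(t-r)$.

By Girsanov's theorem, adding $(j,r)$ to the history, with $r\le s$, changes the law after $s$ by the density $Q_j=Q_j(\infty)$, where

$$Q_j(t)=1+\sum_k\int_s^tQ_j(u-)\frac{V_{kj}(u,r)}{\lambda_k(u)}\,dM_k(u).$$

The martingale isometry and Gronwall's inequality give $\mathbb E_sQ_j(t)^2\le e^B$. Also,

$$\begin{aligned}D_{j,r}\mathbb E_sF&=\mathbb E_s[Q_jD_{j,r}F]+\mathbb E_s[(Q_j-1)F],\\ \mathbb E_s[(Q_j-1)F]&=\int_s^\infty\mathbb E_s[Q_j(t)H(t)V(t,r)e_j]\,dt.\end{aligned}\tag{A2}$$

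Put $\kappa=e^{B/2}b$, so that $\int\kappa\le\theta$. Applying Cauchy–Schwarz for each $j$, and then Minkowski's inequality, gives

$$|\nabla_r\mathbb E_sF|\le e^{B/2}(\mathbb E_s|\nabla_rF|^2)^{1/2}+\int_s^\infty\kappa(t-r)(\mathbb E_s|H(t)|^2)^{1/2}dt.\tag{A3}$$

*Variance bounds.* Fix $s_0\ge-\infty$ and set $h(t)=(\mathbb E_{s_0}|H(t)|^2)^{1/2}$ for $t>s_0$. Then $\lambda_-\|h\|^2\le\operatorname{Var}_{s_0}F\le\lambda_+\|h\|^2$. Taking $r=s$ in (A3) gives

$$h(t)\le e^{B/2}(\mathbb E_{s_0}|\nabla_tF|^2)^{1/2}+\int\kappa(u)h(t+u)\,du.\tag{A4}$$

Young's inequality proves part 1. Solving (A2) for its first term, with $r=s$, similarly gives

$$\sum_j\int\big(\mathbb E[Q_jD_{j,s}F]\big)^2ds\le\frac{(1+\theta)^2}{\lambda_-}\operatorname{Var}F.\tag{A5}$$

Taking $F=X_0(f)$ proves part 2, first for bounded compactly supported $f$ and then by approximation.

*Mixing.* Choose $c$ with $e^{cA}\theta<1$. For a locally bounded $z\ge0$ on an interval ending at zero, taking suprema of $e^{-ct}z(t)$ shows that

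$$z(t)\le z_0e^{ct}+\int_0^{-t}\kappa(u)z(t+u)\,du\quad\Longrightarrow\quad z(t)\le Cz_0e^{ct}.\tag{A6}$$

Let $F$ depend only on events after zero. For $t<0$, the first term in (A4) vanishes. The part of the integral with $t+u\ge0$ is at most $C\|h\|\mathbf 1_{t\ge-A}$. Hence $h(t)\le Ce^{ct}(\operatorname{Var}_{s_0}F)^{1/2}$. With $s_0=-\infty$, this gives $\operatorname{Var}\mathbb E_{-t}F\le Ce^{-2ct}\operatorname{Var}F$ for $t>0$, which is the maximal correlation bound.

If also $|F|\le1$ and $s<-A$, then (A3) gives $|D_{j,r}\mathbb E_sF|\le Ce^{cs}$ for every history. Remove the events in $[s-A,s]$ one at a time. The conditional law of the future is then within $Ce^{cs}$ times their number of the law started from an empty history, in total variation. Their expected number is at most $CU$, which proves the $\beta$-mixing bound. ∎

## B Proof of Proposition 3

We approximate the martingale integrand of $\zeta$ by a series of chains, and show that these chains fluctuate little.

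### B.1 Variance of matrix products

A *gate* is a matrix $\Psi=\operatorname{diag}(\psi_k(\eta_k(t)))$ with $|\psi_k|\le1$ and $|\psi_k'|,|\psi_k''|\le C$. Consider

$$F=u^\top\Psi_0B_1\Psi_1\cdots B_n\Psi_nv,$$

where $u,v$ are deterministic unit vectors and the $B_l$ are deterministic with $\|B_l\|_{\rm op}\le1$. Write $F=\alpha_l^\top\Psi_l\beta_l$, where $\alpha_l^\top$ and $\beta_l$ are the products to the left and right of $\Psi_l$. We claim that

$$\|\nabla F\|\le C\sum_l|\alpha_l\circ\beta_l|+C\varepsilon(n+1)^2,\tag{B1}$$

where $\circ$ is the entrywise product and constant gates are omitted from the sum.

For $x=(j,r)$, telescoping gives

$$D_xF=\sum_l\alpha_l^\top(D_x\Psi_l)(\beta_l+D_x\beta_l).$$

By (A1), $\alpha_l^\top(D_x\Psi_l)\beta_l$ has $L^2(dx)$ norm at most $C|\alpha_l\circ\beta_l|$. For the other terms, note that $\|D_x\Psi_l\|_{\rm op}\le C\varepsilon$. Telescoping in the opposite order gives $|D_x\beta_l|\le\sum_{l'>l}|(D_x\Psi_{l'})\beta_{l'}|$. Each summand has $L^2(dx)$ norm at most $C$, because $\sum_jg_{kj}^2\le G^2$. This proves (B1).

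We also need a *branching pair* $(N,N')$: two stationary copies that agree up to time $s$ and are conditionally independent afterwards. Its gradient adds an event either to the common past or to one of the two futures. The proof of (B1) is unchanged if each gate is computed from either copy.

The bound $\operatorname{Var}F\le C\mathbb E\|\nabla F\|^2$ also holds for the pair. Given the common past, the pair has kernel $\operatorname{diag}(g,g)$, so Proposition 2 bounds $\operatorname{Var}_sF$. For an event added to the common past, (A3) holds with $(B,b)$ replaced by $(2B,\sqrt2b)$. Its integral term vanishes unless $r\ge s-A$. Hence

$$\|\nabla\mathbb E_sF\|^2\le C\,\mathbb E_s\|\nabla F\|^2+C\operatorname{Var}_sF,$$

and Proposition 2 bounds $\operatorname{Var}\mathbb E_sF$ as well.

### B.2 Estimates for chains

Put

$$\Phi(t)=\operatorname{diag}\varphi_i'(\eta_i(t)),\qquad\Theta(t)=\Phi(t)-\operatorname{diag}a,\qquad\Lambda(t)=\operatorname{diag}\lambda_i(t).$$

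These are constant multiples of gates, and $\mathbb E\Theta(t)=0$. Let $P$ be a product $g(u_1)\Phi(t_1)g(u_2)\cdots g(u_n)$ divided by $L_1^{n-1}\prod_lG(u_l)$. Assumption 3 applies pathwise to $P$ and to all its segments. The time arguments of $\Theta$ and $\Lambda$ below are arbitrary.

First apply (B1) to $v^\top\Theta Pe_j$. Each $\beta_l$ is column $j$ of a terminal segment of $P$, and $|\alpha_l\circ\beta_l|\le|\beta_l|_\infty$, a bound that does not depend on $v$. Therefore, for $s\ge-\infty$,

$$\sum_j\sup_{|v|=1}\operatorname{Var}_s(v^\top\Theta Pe_j)\le CU\varepsilon^2n^8.\tag{B2}$$

Next let $\Psi$ be $I$ or $\Lambda$. Since $\Theta_{ii}$ is bounded and centered,

$$|e_i^\top\mathbb E[\Theta P\Psi]|^2\le C\sup_{|v|=1}\operatorname{Var}(e_i^\top P\Psi v).$$

In (B1), each $\alpha_l$ is now row $i$ of an initial segment. Summing over $i$ gives

$$\|\mathbb E[\Theta P\Psi]\|_F\le C\sqrt U\varepsilon n^4.\tag{B3}$$

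Adding the variance in (B2) to the squared mean in (B3) yields

$$\sum_i\sup_{|v|=1}\mathbb E(v^\top\Theta Pe_i)^2\le CU\varepsilon^2n^8.\tag{B4}$$

Finally, compute $\Theta,P,\Lambda$ from the first member of a branching pair, and $\Theta',P'$ from the second. We claim that

$$\big\|\operatorname{off}\mathbb E[\Theta P\Lambda P'^\top\Theta']\big\|_F\le C\sqrt U\varepsilon(n+n')^5.\tag{B5}$$

The squared norm of row $i$ is at most $C\sup_v\operatorname{Var}(e_i^\top P\Lambda P'^\top\Theta'v)$, where the supremum is over unit vectors with $v_i=0$. Apply (B1).

- For $\Lambda$ and the gates in $P$, the vector $\alpha_l$ is row $i$ of a chain, as in (B3).
- For every other gate, $\alpha_l$ is, up to a constant, row $i$ of $P\Lambda P_2'^\top$, where $P_2'$ is a terminal segment of $P'$. We use
$$|\alpha_l\circ\beta_l|\le\max_{k\ne i}|\alpha_{l,k}|+|\beta_{l,i}|.$$

The second inequality of Assumption 3 controls the maximum, after squaring and summing over $i$. At the gate $\Theta'$, we have $\beta_{l,i}=v_i=0$. At a gate inside $P'$, the entry $\beta_{l,i}$ is a constant multiple of $v^\top\Theta'P_1'e_i$, where $P_1'$ is the complementary initial segment, and (B4) controls it. Summing over the gates proves (B5).

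These estimates can be summed over all chains. Since $L_1\int e^{cu}G(u)\,du\le e^{cA}\theta<1$,

$$\sum_{n\ge1}n^5(L_1G)^{*n}(u)\le Ce^{-cu}.\tag{B6}$$

### B.3 The martingale integrand

Write $\zeta(0)=\int_{-\infty}^0H(s)\,dM(s)$, where $H$ is now a matrix. For a unit vector $v$, (A1) gives $|\nabla_s(v^\top\zeta(0))|\le C\mathbf 1_{[-A,0)}(s)$. Then (A4), (A6) and (A3) give $\|H(s)\|_{\rm op}\le Ce^{cs}$ for every history.

For $s<0$, define

$$Z(s)=\Theta(0)g(-s)+\int_s^0Z(t)\Phi(t)g(t-s)\,dt,\qquad\tilde H(s)=\mathbb E_sZ(s).$$

Iteration expresses $Z(s)$ as a series of integrals of products $\Theta(0)P$. The products of length $n$ have total weight at most $C(L_1G)^{*n}(-s)$. In particular, $\|Z(s)\|_{\rm op}\le Ce^{cs}$.

Use (A2) with $r=s$, and recall that $Q_j(t)$ and $V(t,s)$ are known at time $t$. We obtain

$$(H-\tilde H)(s)e_j=\int_s^0\mathbb E_s[Q_j(t)(H-\tilde H)(t)V(t,s)e_j]\,dt+S_1(s)e_j+S_2(s)e_j,$$

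where

$$\begin{aligned}S_1(s)e_j={}&\mathbb E_s\big[Q_j\{D_{j,s}\zeta(0)-\Theta(0)g(-s)e_j\}\big]\\&+\int_s^0\mathbb E_s\big[Q_j(t)Z(t)\{V(t,s)-\Phi(t)g(t-s)\}e_j\big]dt,\\[3pt] S_2(s)e_j={}&\mathbb E_s\big[(Q_j-1)\Theta(0)g(-s)e_j\big]\\&+\int_s^0\mathbb E_s\big[(Q_j(t)-1)Z(t)\Phi(t)g(t-s)e_j\big]dt.\end{aligned}$$

The braces contain Taylor remainders with entries $O(g_{kj}^2)$, so the corresponding matrices have Frobenius norm at most $C\varepsilon\sqrt U$. Cauchy–Schwarz for each column gives $\|S_1(s)\|_F\le C\varepsilon\sqrt Ue^{cs}$.

After expanding $Z$, each term of $S_2(s)e_j$ has the form $\mathbb E_s[(Q-1)\Theta Pe_j]$, with $\mathbb E_sQ=1$ and $\mathbb E_sQ^2\le e^B$. Its squared norm is at most $e^B\sup_{|v|=1}\operatorname{Var}_s(v^\top\Theta Pe_j)$. By (B2) and (B6), $S_2$ satisfies the same bound as $S_1$.

As in (A3), the function $z(s)=(\mathbb E\|H(s)-\tilde H(s)\|_F^2)^{1/2}$ now satisfies the hypothesis of (A6) with $z_0=C\varepsilon\sqrt U$. Hence

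$$\big(\mathbb E\|H(s)-\tilde H(s)\|_F^2\big)^{1/2}\le C\varepsilon\sqrt Ue^{cs}.\tag{B7}$$

### B.4 The covariance

Increments of $M$ are orthogonal to the past, and different coordinates of $M$ are orthogonal. The covariance density therefore has the stated form, with $R(-u)=R(u)^\top$ and

$$R(u)=\mathbb E[H(-u)\Lambda(-u)]+\operatorname{off}\mathbb E[\zeta(0)\zeta(-u)^\top],\qquad u>0.$$

In the first term, replace $H$ by $\tilde H$ using (B7). The result is $\mathbb E[Z(-u)\Lambda(-u)]$, which is bounded as required by (B3) and (B6).

For the second term, let a superscript $u$ mark the objects associated with $\zeta(-u)$. Then

$$\mathbb E[\zeta(0)\zeta(-u)^\top]=\int_{-\infty}^{-u}\mathbb E[H(s)\Lambda(s)H^u(s)^\top]\,ds.$$

By (B7) and the operator norm bounds, replacing $H,H^u$ by $\tilde H,\tilde H^u$ changes the integrand by at most $C\varepsilon\sqrt Ue^{cs}e^{c(s+u)}$ in Frobenius norm. The new integrand equals $\mathbb E[Z(s)\Lambda(s)Z^u(s)^\top]$, with $Z^u$ computed from the second member of a pair branching at $s$. By (B5) and (B6), its off-diagonal part satisfies the same bound. Integrating over $s<-u$ finishes the proof. ∎

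## C Proof of Proposition 4

Proposition 2 gives $\operatorname{Var}\zeta_i\le C$ and $|r_i(u)|\le Ce^{-c|u|}$.

The drift of $\eta_i$ is $z(t)=X_t(g_i')+\sum_jg_{ij}(0+)\lambda_j(t)$. It has mean zero by stationarity, and variance at most $C$ by Proposition 2 and (A1). By the change-of-variables formula and Taylor's theorem, the drift of $\zeta_i$ is

$$y(t)=\Theta_{ii}(t)z(t)+O\Big(\sum_jg_{ij}(0+)^2\Big).$$

Thus $\mathbb Ey^2\le C$, and $y(t)$ depends only on $[t-A,t)$. For $u>0$ we have $r_i'(u)=\operatorname{Cov}(\zeta_i(0),y(u))$. Mixing and the evenness of $r_i$ give the bound on $r_i'$.

Since $r_i$ is positive semi-definite, $\lambda_-I\preceq\mathcal K_i\preceq CI$, so (4) has a unique solution. For its decay we use the Combes–Thomas conjugation. Replacing $r_i(u)$ by $e^{c'u}r_i(u)$ changes $\mathcal K_i$ by at most $Cc'$ in operator norm. For small $c'$, the modified operator therefore has a bounded inverse. If $p$ solves the modified equation with right side $e^{c'u}r_i$, then $e^{-c'u}p$ solves (4). Hence $\|e^{c'u}q_i\|\le C$.

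Finally, $\nu_iq_i'=r_i'-r_i'*q_i$ on $(0,\infty)$, which gives $\|q_i'\|\le C$. ∎

## D Proof of Proposition 5

Use the random network of Section 4.1 as a prior, with $K=U/2$ sources, $K$ targets, and all edges from sources to targets. Fix a nonzero Lipschitz function $w$ supported in $[0,1]$ with $\int w=0$. Take

$$p=\lceil(T/U)^{1/3}\rceil,\qquad w_k(u)=\frac\sigma p\,w(pu/A-k+1),\quad1\le k\le p.$$

The supports are disjoint. For a small constant $\sigma$, Proposition 6 gives $g\in\mathcal C$ with probability at least $1-C/U$. Each target row $g_i$ is an isotropic Gaussian vector in a space of dimension $pK$, with $\mathbb E\|g_i\|^2\asymp\sigma^2/p^2$.

The sources are Poisson processes, and we reveal their entire paths. Given the sources and $g$, the targets are independent Poisson processes, so only $N_i$ carries information on $g_i$. Compare its law with the law for $g_i=0$. Since $\int w=0$,

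$$I(g_i;\text{data})\le CT\,\mathbb E\big(\varphi(X_0(g_i))-\varphi(0)\big)^2\le C\sigma^2T/p^2\le C\sigma^2pK.$$

The prior probability that $g_i$ is within angle $\pi/4$ of any fixed function is at most $e^{-pK/4}$, by the spherical cap bound. Fano's inequality therefore gives

$$\mathbb P\big(\angle(\check g_i,g_i)\le\pi/4\big)\le\frac{I(g_i;\text{data})+\log2}{pK/4}\le\frac14$$

for small $\sigma$ and large $U$. We count $\check g_i=0$ as having angle $\pi/2$.

On $\mathcal C$, the input $\eta_i$ has mean zero and bounded variance, so $a_i\ge c$. Thus, with probability at least $1/2$, we have both $g\in\mathcal C$ and

$$\|\check g_i-a_ig_i\|^2\ge a_i^2\|g_i\|^2/2\ge c/p^2.$$

Averaging over the targets proves the claim. ∎

## E Proof of Proposition 6

Bandeira & van Handel (2016, Theorem 3.1) bound the expected norm of a matrix with independent centered Gaussian entries. When its row and column sums of variances are at most one and each variance is at most $1/K$, their bound is at most $2.2+C\sqrt{\log U/K}$. Gaussian concentration then shows that, with probability at least $1-C/U$, all $\|J^{(k)}\|_{\rm op}\le3$ and all entries are at most $C\sqrt{\log U/K}$ in absolute value. We may assume that $U$ is large.

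By multilinearity and convexity, it suffices to treat *words* $F_1D_1F_2\cdots F_n$. Here the $D_l$ are diagonal sign matrices, the first $n_1\ge1$ factors are among the $J^{(k)}$, and the remaining factors are among their transposes. When $n_1<n$, only off-diagonal entries are considered. There are at most $e^{CnU}$ words of length $n$.

*One word.* Fix an entry $(i,j)$ and put $\sigma_n=\sqrt{\log(nU)/K}$. Let $F_l^0$ be the factor obtained by setting row $i$ of every $J^{(k)}$ to zero. Since $e_i^\top F_1^0=0$, the entry equals

$$\sum_{l=1}^ne_i^\top F_1D_1\cdots D_{l-1}(F_l-F_l^0)D_lF_{l+1}^0\cdots F_n^0e_j.$$

For $l\le n_1$, we have $F_l-F_l^0=e_ix^\top$, where $x$ is a Gaussian row independent of the vector $y$ to its right. Outside an event of probability $(nU)^{-10}$, we have $|x^\top y|\le C\sigma_n|y|$. On the norm event, the term is then at most $C3^n\sigma_n$. This bounds the entries of words without transposes by $Cn3^n\sigma_n$.

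For $l>n_1$, we have $F_l-F_l^0=xe_i^\top$. If $l=n$, the term vanishes because $j\ne i$. Otherwise its right factor is, up to sign, an entry of a word without transposes for the graph with row $i$ removed. The preceding bound applies to it.

By a union bound, there is a set of probability at least $1/2$ on which all $\|J^{(k)}\|_{\rm op}\le3$ and all relevant entries of the word are at most $Cn^23^n\sigma_n$.

*All words.* By Gaussian isoperimetry, outside an event of probability $e^{-t^2/2}$, the tuple $(J^{(k)})$ is within Frobenius distance $t/\sqrt K$ of that set. Take $t^2=C'nU$ with $C'$ large. This permits a union bound over all words and all $n$.

Between two tuples with operator norms at most three, a word is $n3^{n-1}$-Lipschitz in Frobenius norm. Also, $[\![\cdot]\!]$ is bounded both by the largest absolute entry and by $U^{-1/2}\|\cdot\|_F$. The relevant part of every word, and its transpose, therefore has $[\![\cdot]\!]$-norm at most

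$$Cn^23^n\sigma_n+Cn^{3/2}3^n/\sqrt K\le Cn^33^n\sqrt{\log U/K}.$$

This is Assumption 3. ∎

## F Proof of Proposition 7

Since $|\mathbb E\eta-\mu|^2\le CU$, at least half of the coordinates have $|\mathbb E\eta_i|\le C$. We consider only these. Their inputs have bounded variance, so their laws form a tight family and $a_i\ge c$.

Let $\psi$ be smooth and bounded, with bounded derivatives, and apply (A5) to $F=\psi(\eta_i(0))$. Taylor's theorem gives

$$\mathbb E[Q_jD_{j,s}F]=g_{ij}(-s)\big\{\mathbb E\psi'(\eta_i)+\mathbb E[(Q_j-1)\psi'(\eta_i)]\big\}+O_\psi(g_{ij}(-s)^2).$$

By (A2) and the estimate leading to (A3), $\sum_j(\mathbb E[(Q_j-1)\psi'(\eta_i)])^2\le C_\psi$. Since $|g_{ij}|\le\varepsilon$, we obtain

$$c_0|\mathbb E\psi'(\eta_i)|\le C\sup|\psi|+C_\psi\varepsilon.$$

For an interval $I$, choose $\psi'\ge\mathbf 1_I$ and $0\le\psi\le2|I|$. It follows that every weak limit of the laws of $\eta_i$, as $\varepsilon\to0$, has a bounded density.

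Suppose that $r_i(0)\to0$ along such a sequence. The coefficients of the affine part of $\zeta_i$ are bounded. Passing to a subsequence, $\varphi$ then agrees with an affine function on a set of positive Lebesgue measure. This is impossible for a bounded, non-constant analytic function. Hence $r_i(0)\ge c$ for small $\varepsilon$. Since $r_i$ is uniformly Lipschitz and $\mathcal K_i$ is uniformly bounded, (4) gives $\|q_i\|\ge c$.

If the last assertion failed, there would be a sequence with $\|q_i*g_i-\alpha g_i\|\to0$, where $\alpha$ is necessarily bounded. By Proposition 4, along a subsequence $\alpha$ converges and $q_i$ converges in $L^1\cap L^2$ to some $q\ne0$.

Write $\mathcal F$ for the Fourier transform. The functions $|\mathcal Fg_i(\omega)|^2$ are at most $C/(1+\omega^2)$, have integrals at least $2\pi c_0^2$, and extend to a locally bounded family of entire functions. By Montel's theorem, a subsequence converges to a limit that is positive almost everywhere. Plancherel's identity and Fatou's lemma then force $\mathcal Fq$ to be constant. Since $q\in L^2$, this gives $q=0$, a contradiction. ∎
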